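# The Price of Flipping Coins in Stochastic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing a performance metric other than accuracy can require a stochastic classifier. When such classifiers are scored by the confusion matrix of their sampled predictions, a learner can overfit the coins as well as the labels. This paper determines the size of this effect for every family of classifiers. We first show that sharing one uniform coin among all candidates minimizes overfitting, for all confusion matrix measures at once. We then prove an exact Sauer–Shelah lemma: for every fat-shattering profile, we find the largest possible expected number of prediction patterns. Finally, we use this lemma to characterize the worst-case uniform error of the sampled confusion matrix, up to universal constants, for every family, sample size $n$, and number $m$ of runs per example. For bounded linear classifiers the error is of order $n^{-1/2}+(nm)^{-1/3}$. Error $\epsilon$ thus takes $\epsilon^{-2}$ labels but $\epsilon^{-3}$ runs, however the classifiers turn random seeds into predictions.

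## 1 Introduction

Accuracy is always maximized by a deterministic classifier, but other metrics need not be. Singh and Khim (2022) showed that randomizing at a single threshold of the regression function suffices for every monotone function of the confusion matrix, and that this randomization is sometimes necessary. To justify selecting a stochastic classifier from data, they introduced the *stochastic growth function* $\Pi_{\mathcal F}(n)$. This is the largest number of prediction patterns that a family $\mathcal F$ can produce on $n$ points once the coins are fixed. They bounded the uniform error of the empirical confusion matrix by a quantity of order $\sqrt{\log\Pi_{\mathcal F}(2n)/n}$ (their Lemma 6 and Appendix B).

Their empirical confusion matrix counts *sampled* predictions. These are all that one observes when a classifier can be run but its prediction probabilities cannot be computed. Standard theory instead averages over the coins, which leads to the Rademacher complexity of $\mathcal F$. This raises a question: **how much does it cost to flip the coins instead of averaging over them?** The growth function does not answer it. For bounded linear classifiers in Hilbert space, the averaged confusion matrix converges at rate $n^{-1/2}$, while $\Pi_{\mathcal F}(n)=2^n$ gives no guarantee at all.

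We make two main contributions. First, in Section 4, we show that the shared coin used by Singh and Khim is the best way to implement a family, and we solve the extremal problem for its growth function when the coins are random. For example, if the fat-shattering dimension at scale $\gamma$ is at most $d$, then the expected number of patterns is at most
$$\sum_{j=0}^{d}\binom nj(1-\gamma)^j(1+\gamma)^{n-j}.$$
This bound is attained for all $n$, $d$ and $\gamma$. Theorem 4 gives the exact maximum under any combination of constraints at different scales.

Second, in Section 5, we answer the question above for every family, with no logarithmic gap. The error is the sum of two terms. One is the usual error of the averaged matrix. The other depends on the sampling only through the total number of runs, and is determined by the $\mathcal L_1$ geometry of the family. If the fat-shattering dimension grows as $\gamma^{-p}$, the rate $n^{-1/2}$ is lost beyond $p=1$, whereas with averaging it survives for all $p<2$.

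## 2 Related Work

### 2.1 Guarantees for Stochastic Classifiers

Randomized mixtures are standard outputs of algorithms for complex metrics and constraints (Narasimhan et al., 2022). Cotter et al. (2019) study how to derandomize one given classifier, whereas our concern is selection among many. The closest guarantee is that of Singh and Khim, which is informative only for families of finite pseudo-dimension. Ng and Jordan (2000) also rely on pseudo-dimension to analyze policy search with fixed random seeds. Extremal properties of shared coins are classical (Tchen, 1980; Glasserman and Yao, 1992), and Proposition 1 adapts that idea to confusion matrices.

### 2.2 Scale-Sensitive Sauer–Shelah Lemmas

Alon et al. (1997) showed that fat-shattering dimensions characterize uniform convergence of real-valued families; see Alon et al. (2026) for recent sharp results. These concern the averaged matrix. Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006) bound covering numbers by counting shattered sets together with their witnesses, following Pajor (1985) and Alon et al. (1997). We borrow this idea, but measure the *volume* of the witnesses and differentiate it with respect to the scale.

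Those covering bounds involve unspecified constants or logarithmic factors, while the exact lemmas of Haussler and Long (1995) concern scale-free dimensions. We know of no earlier exact extremal result for a fat-shattering profile. Our result counts patterns under random coins, and does not determine sup-norm covering numbers.

### 2.3 Empirical Processes Indexed by Subgraphs

A sampled prediction records whether a point lies under the graph of a function. For particular smoothness classes, the exponent $1/(p+1)$ below is familiar from empirical processes indexed by such regions (Dudley, 1982). For a fixed distribution, Bednorz and Martynek (2022) characterize suprema of empirical processes through a decomposition of the family, one part of which is still measured by an empirical process. Our distribution-free formula involves only distances.

## 3 Setup and Notation

A stochastic classifier is a measurable function $f:\mathcal X\to[0,1]$, giving the probability of predicting class 1. Let $\mathcal F$ be a nonempty family of these. To avoid measurability issues we take $\mathcal F$ countable; in examples, parameter vectors are rational and finitely supported.

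We observe independent samples $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution $P$ on $\mathcal X\times\{0,1\}$. We run each classifier $m$ times on each example, for a total of $N=nm$ runs. Run $(i,j)$ uses an independent uniform coin $Z_{ij}\in[0,1]$, shared by all of $\mathcal F$, and predicts $h_f(X_i,Z_{ij})$, where
$$h_f(x,z)=1\{f(x)>z\}.$$
The *realized confusion matrix* has entries
$$\hat C_f(y,b)=\frac1N\sum_{i,j}1\{Y_i=y,\ h_f(X_i,Z_{ij})=b\}.$$
The *averaged confusion matrix* $\bar C_f$ is its expectation over the coins, and the *true confusion matrix* $C_f$ is its full expectation. We compare
$$\Delta_{n,m}=\sup_P\mathbb E\sup_{f\in\mathcal F}\|\hat C_f-C_f\|_\infty
\qquad\text{and}\qquad
\Delta_{n,\infty}=\sup_P\mathbb E\sup_{f\in\mathcal F}\|\bar C_f-C_f\|_\infty .$$

Following Singh and Khim, a *confusion matrix measure* (CMM) is a function $M$ of the confusion matrix that does not decrease when mass moves from FP to TN or from FN to TP.

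For a distribution $Q$ on $\mathcal X$, write $\|f-g\|_Q=\mathbb E_Q|f-g|$. A set is *$\epsilon$-separated* if its distinct members are at distance greater than $\epsilon$. The letters $c,L$ denote positive universal constants that may change between occurrences.

## 4 Stochastic Growth Under Random Coins

### 4.1 The Shared Coin Is Optimal

The functions $f$ specify only the marginal law of each prediction, so one might hope to overfit less by coupling the classifiers differently. An *implementation* of $\mathcal F$ consists of a random seed $\omega$ and measurable maps $A_f(x,\omega)\in\{0,1\}$ with $\mathbb P[A_f(x,\omega)=1]=f(x)$. Each run draws an independent seed. Since the seed is arbitrary, this includes giving each classifier its own coin.

**Proposition 1.** *For every distribution $P$, CMM $M$, and real numbers $(a_f)_{f\in\mathcal F}$, both*
$$\sup_f\{M(\hat C_f)-a_f\}\qquad\text{and}\qquad\sup_f\{a_f-M(\hat C_f)\}$$
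*are stochastically smallest, among all implementations, under the shared coin. Consequently, the worst-case expected uniform error of every implementation is at least $\Delta_{n,m}/8$.*

Taking $a_f=M(C_f)$ shows that the shared coin minimizes the largest optimism of the empirical score. All results in this section are proven in Appendix A.

### 4.2 Generalizing the Sauer–Shelah Lemma

The stochastic growth function maximizes over the coins. We replace that maximum by an expectation, in the spirit of annealed entropy (Vapnik, 1998).

**Definition 2 (Expected Growth Function).** With $Z_1,\dots,Z_n$ independent and uniform on $[0,1]$,
$$\bar\Pi_{\mathcal F}(n)=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\,\big|\{(h_f(x_i,Z_i))_{i\le n}:f\in\mathcal F\}\big|.$$

**Definition 3 (Fat-Shattering Profile).** Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are witnesses $z_1,\dots,z_d$ with the following property. For every $b\in\{0,1\}^d$, some $f\in\mathcal F$ has $f(x_i)\le z_i$ whenever $b_i=0$ and $f(x_i)>z_i+\gamma$ whenever $b_i=1$. Let $\operatorname{fat}(\gamma)$ be the supremum of such $d$. The *profile* of $\mathcal F$ is the sequence
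$$\gamma_j(\mathcal F)=\sup\{\gamma>0:\operatorname{fat}(\gamma)\ge j\},\qquad\sup\varnothing=0.$$

We can now state the first main result.

**Theorem 4.** *Let $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. Let $\Gamma_k$ be the set of $s\in[0,1]^k$ whose $j$-th largest coordinate is at most $\gamma_j$ for every $j\le k$, with $\operatorname{vol}(\Gamma_0)=1$. Then, over all families on all feature spaces,*
$$\max\big\{\bar\Pi_{\mathcal F}(n):\ \gamma_j(\mathcal F)\le\gamma_j\text{ for all }j\big\}=\sum_{k=0}^n\binom nk\operatorname{vol}(\Gamma_k).$$

A deterministic family of VC dimension $d$ has $\gamma_j=1\{j\le d\}$, and we recover the classical bound $\sum_{k\le d}\binom nk$. For applications, we use two consequences. Write
$$\Lambda(\epsilon)=\int_\epsilon^\infty\frac{\operatorname{fat}(\gamma)}{\gamma}\,d\gamma,$$
noting that $\operatorname{fat}(\gamma)=0$ for $\gamma\ge1$.

**Corollary 5.** *(a) For $\gamma\in(0,1)$ and $d\le n$, the maximum of $\bar\Pi_{\mathcal F}(n)$ subject to $\operatorname{fat}(\gamma)\le d$ is*
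$$\sum_{j=0}^d\binom nj(1-\gamma)^j(1+\gamma)^{n-j}.$$
*(b) For every family and every $\epsilon>0$,*
$$\log\bar\Pi_{\mathcal F}(n)\le2n\epsilon+2\Lambda(\epsilon).$$

For instance, if $\operatorname{fat}(\gamma)=O(\gamma^{-p})$ with $p>0$, then $\log\bar\Pi_{\mathcal F}(n)=O(n^{p/(p+1)})$. The absence of a logarithmic factor in (b) is what makes the bounds in the next section match.

## 5 Uniform Error of the Realized Confusion Matrix

Two probabilities that differ by $\delta$ are at squared distance $\delta^2$, but their sampled predictions are at expected squared distance $\delta$. This suggests comparing the predictions with Brownian motion.

**Definition 6 (Coin Radius).** Given $Q$, let $(W_f)$ be the centered Gaussian process with covariance $\mathbb E_Q\min\{f,g\}$, so that $\mathbb E(W_f-W_g)^2=\|f-g\|_Q$. For finite $T\subseteq\mathcal F$, put $w_Q(T)=\mathbb E\max_{f\in T}W_f$. Let $G(\epsilon)$ be the supremum of $w_Q(T)$ over all $Q$ and all finite $T\subseteq\mathcal F$ that are $\epsilon$-separated under $Q$. The *coin radius* of $\mathcal F$ is
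$$\epsilon_N=\inf\{\epsilon>0:G(\epsilon)\le\epsilon\sqrt N\}.$$

### 5.1 Matching Upper and Lower Bounds

Our second main result, proven in Appendix B, requires no assumption on the family.

**Theorem 7.** *There are universal constants $c,L>0$ such that, for every $\mathcal F$, $n$ and $m$,*
$$c\,(\Delta_{n,\infty}+\epsilon_{nm})\le\Delta_{n,m}\le L\,(\Delta_{n,\infty}+\epsilon_{nm}).$$
*Moreover, again up to universal constants,*
$$\Delta_{n,1}\asymp n^{-1/2}+\epsilon_n\qquad\text{and}\qquad\Delta_{n,m}\asymp\Delta_{n,\infty}+\Delta_{nm,1}.$$

Thus, for the purpose of reducing coin error, rerunning an old example is as good as labeling a new one. By Proposition 1, the lower bound holds for every implementation.

The main difficulty is that closeness under $Q$ does not control predictions uniformly. Let $Q$ be uniform on $n$ points, with one coin at each, and consider all $f$ with $\sum_xf(x)\le r$, where $1\ll r\ll n$. Every member is within $r/n$ of zero. Yet about $\sqrt{rn}$ coins fall below $\sqrt{r/n}$, and a single member can exceed a constant fraction of these. The supremum over $Q$ in Definition 6 detects this richness, and Theorem 4 turns it into a bound.

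The coin radius can be estimated from the profile, as we show in Appendix C.

**Corollary 8.** *For every $\mathcal F$ and $N$,*
$$c\sup_{\gamma>0}\min\left\{\gamma,\sqrt{\frac{\gamma\operatorname{fat}(\gamma)}N}\right\}\le\epsilon_N\le L\inf_{0<\epsilon\le1}\left\{\epsilon+\frac1{\sqrt N}\int_\epsilon^1\sqrt{\frac{\operatorname{fat}(\gamma)}\gamma}\,d\gamma\right\}.$$
*In particular, $\Delta_{n,1}\to0$ if and only if $\operatorname{fat}(\gamma)<\infty$ for all $\gamma>0$. If $\operatorname{fat}(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, with $p\ne1$, then $\Delta_{n,1}\asymp n^{-1/\max\{2,p+1\}}$.*

By comparison, the entropy bounds of Rudelson and Vershynin (2006) give the averaged matrix the rate $n^{-1/\max\{2,p\}}$ for $p\neq2$. Flipping coins therefore preserves consistency, but slows convergence polynomially whenever $p>1$.

**Example 9 (Linear Classifiers).** Let $f_w(x)=(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of $\ell_2$. If $d$ points are $\gamma$-shattered, then $d\gamma<\|\sum_i\sigma_ix_i\|$ for every sign vector $\sigma$. Averaging over $\sigma$ gives $\gamma<d^{-1/2}$. Conversely, $d$ orthonormal points are $\gamma$-shattered for every $\gamma<d^{-1/2}$. Thus $p=2$. Symmetrization gives $\Delta_{n,\infty}\asymp n^{-1/2}$, so
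$$\Delta_{n,m}\asymp n^{-1/2}+(nm)^{-1/3}.$$
Order $\sqrt n$ runs per example are necessary and sufficient to recover the usual rate.

**Example 10 (Mixtures of Deterministic Classifiers).** Let $H$ be a $d\times d$ Hadamard matrix. On $d$ points, consider all mixtures of the $2d$ deterministic classifiers $(1\pm H_{\cdot j})/2$. Any $v$ with $\|v\|_2\le1$ equals $H\alpha$ for some $\|\alpha\|_1\le1$, so the $d$ points are $\gamma$-shattered for every $\gamma<d^{-1/2}$. Taking $d\asymp n^{2/3}$ gives $\Delta_{n,1}\ge cn^{-1/3}$. In contrast, a union bound over the base classifiers gives $\Delta_{n,\infty}=O(\sqrt{(\log n)/n})$.

### 5.2 Consequences for Regret

If $M$ is $L_M$-Lipschitz, a maximizer of $M(\hat C_f)$ has expected regret at most $2L_M\Delta_{n,m}$ relative to the best member of $\mathcal F$. The next result, proven in Appendix D, shows that the slower rate does appear in the selected classifier, even under accuracy.

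**Proposition 11.** *Take the family of Example 9 and $m=1$. There are distributions $P_n$ under which, with probability tending to 1, every maximizer of realized empirical accuracy has regret at least $n^{-1/3}/4096$.*

On the same data, maximizing averaged accuracy has expected regret $O(n^{-1/2})$.

## 6 Conclusions

Sampling predictions adds an error of the order of the coin radius at the total number of runs, and no implementation with independent seeds avoids it. For single stochastic thresholds, as used by Singh and Khim, this affects only constants. For linear classifiers and large mixtures it changes the rate, so these should be scored by their prediction probabilities whenever possible.

Our bounds are worst-case over distributions, and they do not cover schemes that coordinate randomness across runs. The multiclass case also remains open, since Proposition 1 uses the ordering of the two predictions.

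## A Shared Coins and the Expected Growth Function

### A.1 Proof of Proposition 1

Condition on the data and fix $t$. We switch the runs to the shared coin one at a time, and show that no switch increases the probability that $M(\hat C_f)-a_f>t$ for some $f$.

Condition also on all runs except the one being switched. Each score $M(\hat C_f)-a_f$ now has two possible values: $u_f$ if $f$ is correct on this run, and $l_f$ otherwise. Since $M$ is a CMM, $l_f\le u_f$.

If some $l_f>t$, the event is certain. Otherwise it occurs exactly when some member of $S=\{f:u_f>t\}$ is correct. Under any implementation, this has probability at least $\sup_{f\in S}\mathbb P[f\text{ is correct}]$, a number that does not depend on the implementation. Under the shared coin these events are nested, so equality holds.

The second supremum is handled by exchanging "correct" and "incorrect". Finally, $\mathrm{TP}$, $\mathrm{TN}$, $-\mathrm{FP}$ and $-\mathrm{FN}$ are CMMs, so $\sup_f\|\hat C_f-C_f\|_\infty$ is the maximum of eight suprema of these two forms. Bounding it by the sum of their positive parts gives the factor 8. ∎

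### A.2 Proof of Theorem 4

We first bound the number of patterns by volumes of witness sets, and then bound those volumes through a differential inequality.

Fix $x_1,\dots,x_n$ and write $f_i=f(x_i)$. By monotone convergence, we may assume that $\mathcal F$ is finite. For $I\subseteq[n]$ and $s\in[0,\infty)^I$, let $E_I(s)$ be the set of $z\in\mathbb R^I$ such that, for every $b\in\{0,1\}^I$, some $f\in\mathcal F$ satisfies
$$f_i\le z_i\ \text{ if }b_i=0,\qquad f_i>z_i+s_i\ \text{ if }b_i=1\qquad(i\in I).\tag{1}$$
This set lies in $[0,1]^I$ and shrinks as $s$ increases. Let $V_I(s)$ be its volume, with $V_\varnothing=1$.

**Reduction to volumes.** Pajor's lemma (1985) states that a subset of $\{0,1\}^n$ has at most as many elements as there are index sets that it shatters. The realized patterns shatter $I$ exactly when $(Z_i)_{i\in I}\in E_I(0)$. Hence the expected number of patterns is at most $\sum_IV_I(0)$.

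**Changing the scale.** Fix $i\in I$ and put $J=I\setminus\{i\}$. The section of $E_I(s)$ above $z_J$ is empty unless $z_J\in E_J(s_J)$. In that case, for $b\in\{0,1\}^J$, let $\mathcal F_b$ be the nonempty set of functions satisfying (1) on $J$. The section is the possibly empty interval
$$\Big[\max_b\min_{f\in\mathcal F_b}f_i,\ \ \min_b\max_{f\in\mathcal F_b}f_i-s_i\Big).$$
Increasing $s_i$ by $t$ shortens it by at most $t$. By Fubini's theorem, $V_I$ then decreases by at most $tV_J(s_J)$.

Let $v_I(\gamma)=V_I(\gamma,\dots,\gamma)$. Increasing the coordinates one at a time and using monotonicity, we obtain
$$0\le v_I(\gamma)-v_I(\gamma+t)\le t\sum_{i\in I}v_{I\setminus\{i\}}(\gamma).$$
So $v_I$ is Lipschitz, and $-v_I'\le\sum_{i\in I}v_{I\setminus\{i\}}$ almost everywhere. If $|I|=k\ge1$, the hypothesis on the profile gives $v_I(\gamma)=0$ for $\gamma>\gamma_k$. Therefore, for $0\le\gamma\le\gamma_k$,
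$$v_I(\gamma)\le\sum_{i\in I}\int_\gamma^{\gamma_k}v_{I\setminus\{i\}}(s_k)\,ds_k .$$
Induction on $k$ now gives
$$v_I(\gamma)\le k!\,\operatorname{vol}\{s:\gamma\le s_k\le\dots\le s_1,\ s_j\le\gamma_j\text{ for all }j\}.$$
At $\gamma=0$, the right side is $\operatorname{vol}(\Gamma_k)$. Summing over $I$ proves the upper bound.

**Attainment.** Let $\mathcal F^*$ consist of the rational points of $\Gamma_n$, viewed as functions on $[n]$. If it $\gamma$-shatters $j$ points, then the witnesses are nonnegative, so some member exceeds $\gamma$ at $j$ points. This forces $\gamma<\gamma_j$, so $\mathcal F^*$ is admissible.

Take $x_i=i$. Since $\Gamma_n$ is closed under decreasing coordinates, the pattern with ones exactly on $I$ occurs if and only if the $j$-th largest of $(Z_i)_{i\in I}$ is below $\gamma_j$ for every $j\le|I|$. This has probability $\operatorname{vol}(\Gamma_{|I|})$. Summing over $I$ gives equality. ∎

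### A.3 Proof of Corollary 5

For (a), take $\gamma_j=1$ for $j\le d$ and $\gamma_j=\gamma$ for $j>d$. Then $\operatorname{vol}(\Gamma_k)=\sum_{j\le d}\binom kj(1-\gamma)^j\gamma^{k-j}$, and the binomial theorem gives the formula. The attainment argument shows that $\mathcal F^*$ has $\operatorname{fat}(\gamma)\le d$.

For (b), take $\gamma_j=\gamma_j(\mathcal F)$. Then $\Lambda(\epsilon)=\sum_j\log\max\{1,\gamma_j/\epsilon\}$, so $\prod_i\max\{1,s_i/\epsilon\}\le e^{\Lambda(\epsilon)}$ on $\Gamma_k$. Hence
$$\operatorname{vol}(\Gamma_k)\le e^{2\Lambda(\epsilon)}\left(\int_0^\infty\min\{1,\epsilon^2/s^2\}\,ds\right)^k=e^{2\Lambda(\epsilon)}(2\epsilon)^k .$$
Theorem 4 gives $\bar\Pi_{\mathcal F}(n)\le e^{2\Lambda(\epsilon)}(1+2\epsilon)^n$. ∎

## B Bounds on Uniform Error

This appendix proves Theorem 7. Throughout, $\sigma_k$ are independent uniform signs. We use the following standard facts (Ledoux and Talagrand, 1991, Chapters 3, 4 and 6).

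- **Sudakov minoration.** If $T$ is $s$-separated under $Q$, then $w_Q(T)\ge c\sqrt{s\log|T|}$.
- **Gaussian comparison.** If $\|f-g\|_{Q'}\ge\frac12\|f-g\|_Q$ on $T$, then $w_{Q'}(T)\ge c\,w_Q(T)$.
- **Symmetrization.** For independent bounded processes $\xi^k$, with $\|\cdot\|$ the supremum norm,
$$\tfrac12\,\mathbb E\Big\|\sum_k\sigma_k(\xi^k-\mathbb E\xi^k)\Big\|\le\mathbb E\Big\|\sum_k(\xi^k-\mathbb E\xi^k)\Big\|\le2\,\mathbb E\Big\|\sum_k\sigma_k\xi^k\Big\|.$$
- **Contraction.** Over any bounded set of vectors $t$, we have $\mathbb E\sup_t\big|\sum_k\sigma_k|t_k|\big|\le2\,\mathbb E\sup_t\big|\sum_k\sigma_kt_k\big|$.

We also record two observations. First, take $X\sim Q$ and independent fair labels, and set $\sigma_i=2Y_i-1$. Then $n^{-1}\sum_i\sigma_if(X_i)$ is a difference of two entries of $\bar C_f-C_f$, and $n^{-1}\sum_i\sigma_i$ is a signed sum of all four. Together with Jensen's inequality, this gives
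$$\mathbb E\sup_f\Big|\frac1n\sum_i\sigma_if(X_i)\Big|\le2\Delta_{n,\infty},\qquad\frac c{\sqrt n}\le\Delta_{n,\infty}\le\Delta_{n,m}.\tag{2}$$

Second, by Hoeffding's inequality, a maximal subset of $\{0,1\}^d$ with pairwise Hamming distances greater than $d/4$ has at least $e^{d/8}$ elements. So, if $d\ge1$ points are $\gamma$-shattered and $Q$ is uniform on them,
$$\mathcal F\text{ has a finite }(\gamma/4)\text{-separated subset }T\text{ with }\log|T|\ge d/8.\tag{3}$$

### B.1 A Comparison Lemma

The next lemma is a vector-valued relative of Talagrand's comparison of Bernoulli and Gaussian processes (2014, Chapter 5). Its proof applies Lindeberg replacement to a soft maximum, as in Chatterjee (2005).

Call a centered random vector *tame* if its coordinates are bounded by 1 in absolute value, or if it is Gaussian with all variances at most 1.

**Lemma 12.** *Let $T$ be finite. Let $(\xi^k)_{k\le N}$ and $(\zeta^k)_{k\le N}$ each be a sequence of independent tame vectors in $\mathbb R^T$. Suppose $\mathbb E(\zeta^k_f-\zeta^k_g)^2\le\mathbb E(\xi^k_f-\xi^k_g)^2$ for all $k,f,g$. Then*
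$$\mathbb E\max_{f\in T}\sum_k\zeta^k_f\le L\Big(\mathbb E\max_{f\in T}\sum_k\xi^k_f+\log|T|\Big).$$

*Proof.* Let $\Phi(u)=\log\sum_fe^{u_f}$ and $\psi(t)=e^t-1-t$. Fix $u\in\mathbb R^T$, and let $p_f\propto e^{u_f}$ be probabilities. For a tame $\xi$, put $U_f=\xi_f-\sum_gp_g\xi_g$. Since $\xi$ is centered and $\sum_fp_fU_f=0$,
$$\mathbb E\Phi(u+\lambda\xi)-\Phi(u)=\mathbb E\log\Big(1+\sum_fp_f\psi(\lambda U_f)\Big).$$
Define
$$v(\xi)=\sum_fp_f\mathbb EU_f^2=\tfrac12\sum_{f,g}p_fp_g\mathbb E(\xi_f-\xi_g)^2 .$$

Each $U_f$ is centered, and is either bounded by 2 or Gaussian with variance at most 4. In both cases, for $0<\lambda\le1$,
$$\mathbb E\psi(\lambda U_f)\le L\lambda^2\mathbb EU_f^2,\qquad\mathbb E\min\{U_f^2,1\}\ge c\,\mathbb EU_f^2.$$
Now $\psi(t)\ge\min\{t^2,1\}/3$. Also $\log(1+t)\le t$ for $t\ge0$, and $\log(1+t)\ge t/2$ on $[0,1]$. It follows that
$$\mathbb E\Phi(u+\lambda\zeta^k)-\Phi(u)\le L\lambda^2v(\zeta^k),\qquad\mathbb E\Phi(u+\xi^k)-\Phi(u)\ge c\,v(\xi^k).$$

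Since $v(\zeta^k)\le v(\xi^k)$, a small universal $\lambda$ gives $\mathbb E\Phi(u+\lambda\zeta^k)\le\mathbb E\Phi(u+\xi^k)$ for all $u$. Take the two sequences independent and replace the summands one at a time. This gives $\mathbb E\Phi(\lambda\sum_k\zeta^k)\le\mathbb E\Phi(\sum_k\xi^k)$. The lemma follows from $\max u\le\Phi(u)\le\max u+\log|T|$. ∎

Given the data, list the runs as $(x_k,y_k,Z_k)_{k\le N}$, and let $Q_n$ be the empirical distribution of the features. For independent Brownian motions $B_k$, the vector $(B_k(f(x_k)))_{f\in T}$ is tame, with expected squared increments $|f(x_k)-g(x_k)|$. Moreover,
$$\mathbb E\max_{f\in T}\sum_kB_k(f(x_k))=\sqrt N\,w_{Q_n}(T).$$

Suppose that independent tame vectors $\zeta^k$ satisfy $\mathbb E(\zeta_f^k-\zeta_g^k)^2\le|f(x_k)-g(x_k)|$. Apply Lemma 12 to $\pm\zeta^k$, and use $\max|u|\le|u_{f_0}|+\max u+\max(-u)$ for a fixed $f_0\in T$. This gives
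$$\mathbb E\max_{f\in T}\Big|\sum_k\zeta^k_f\Big|\le\sqrt N+L\big(\sqrt N\,w_{Q_n}(T)+\log|T|\big).\tag{4}$$

### B.2 Upper Bound

Fix $\epsilon>\epsilon_N$. Since $G$ is nonincreasing, $G(\epsilon)\le\epsilon\sqrt N$.

**Bounding the growth function.** By Sudakov minoration, every set $T$ that is $s$-separated under some distribution, with $s\ge\epsilon$, satisfies
$$\log|T|\le LN\epsilon^2/s.\tag{5}$$
By (3), it follows that $\operatorname{fat}(\gamma)\le LN\epsilon^2/\gamma$ for $\gamma\ge4\epsilon$. Thus $\Lambda(4\epsilon)\le LN\epsilon$, and Corollary 5(b) gives
$$\log\bar\Pi_{\mathcal F}(2N)\le LN\epsilon.\tag{6}$$

**Bounding the error on a net.** Condition on the data. Let $T$ be a maximal $\epsilon$-separated set under $Q_n$, which is finite by (5). For each $f$, choose $\pi f\in T$ with $\|f-\pi f\|_{Q_n}\le\epsilon$. Fix a label $y$, put $a_k=1\{y_k=y\}$, and let
$$S_f=\sum_ka_k\big(h_f(x_k,Z_k)-f(x_k)\big).$$
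The two entries of $\hat C_f-\bar C_f$ with label $y$ are $\pm S_f/N$. By (4) and (5),
$$\mathbb E\max_{f\in T}|S_f|\le\sqrt N+LN\epsilon.\tag{7}$$

**Passing from the net to the family.** Let $D_f$ count the runs on which $f$ and $\pi f$ disagree. Then $\mathbb ED_f\le N\epsilon$ and $|S_f-S_{\pi f}|\le D_f+N\epsilon$. Define $D_f'$ in the same way, using independent coins $Z_k'$. By Jensen's inequality, applied twice,
$$\mathbb E\sup_fD_f\le3N\epsilon+\mathbb E\sup_f(D_f-3D_f')\le3N\epsilon+2\log\mathbb E\sup_fe^{(D_f-3D_f')/2}.$$

Swap each pair $Z_k,Z_k'$ independently with probability $1/2$. This preserves the joint law of the coins. For fixed coins and fixed $f$, averaging over the $k$-th swap gives one of the factors
$$1,\qquad e^{-1},\qquad\tfrac12(e^{1/2}+e^{-3/2}),$$
each of which is at most 1.

The $2N$ disagreement indicators are determined by $\pi f$ and by the pattern of $f$ on the $2N$ coins. Bounding the supremum by a sum over these possibilities gives
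$$\mathbb E\sup_fe^{(D_f-3D_f')/2}\le|T|\,\bar\Pi_{\mathcal F}(2N).$$
By (5) and (6), we conclude that $\mathbb E\sup_fD_f\le LN\epsilon$.

Combine this with (7), sum over the two labels, and let $\epsilon\downarrow\epsilon_N$. Using (2), we obtain
$$\Delta_{n,m}\le\Delta_{n,\infty}+L(\epsilon_N+N^{-1/2})\le L(\Delta_{n,\infty}+\epsilon_N).$$

### B.3 Lower Bound

By (2), it suffices to show that $\Delta_{n,m}\ge c\epsilon$ whenever $64\Delta_{n,\infty}\le\epsilon<\epsilon_N$. For such $\epsilon$, there are a distribution $Q$ and a finite $\epsilon$-separated set $T$ with $w_Q(T)>\epsilon\sqrt N$.

**Thinning the set.** Let $\kappa\in(0,1)$ be a universal constant, chosen below. If $|T|>\lceil e^{\kappa N\epsilon}\rceil$, replace $T$ by a subset of that size and apply Sudakov minoration. In either case,
$$\log|T|\le\kappa N\epsilon+1,\qquad w_Q(T)\ge c\sqrt\kappa\,\epsilon\sqrt N,\tag{8}$$
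with $c$ independent of $\kappa$.

**Passing to the sample.** Take $X\sim Q$ and $Y\equiv1$. Symmetrization, contraction and (2) give
$$\mathbb E\sup_{f,g}\big|\|f-g\|_{Q_n}-\|f-g\|_Q\big|\le16\Delta_{n,\infty}\le\epsilon/4 .$$
With probability at least $1/2$, this supremum is at most $\epsilon/2$. On that event, distances in $T$ shrink by a factor of at most 2, so $w_{Q_n}(T)\ge c\,w_Q(T)$.

**Comparing with the coins.** Given the data, let
$$b=\mathbb E_{\sigma,Z}\max_{f\in T}\sum_k\sigma_kh_f(x_k,Z_k)\ \ge0 .$$
The summands are tame, with expected squared increments exactly $|f(x_k)-g(x_k)|$. Lemma 12 therefore gives $b\ge c\sqrt N\,w_{Q_n}(T)-\log|T|$. On the event above, (8) yields
$$b\ge(c\sqrt\kappa-\kappa)N\epsilon-1.$$
Fixing $\kappa$ small enough, we obtain $\mathbb Eb\ge cN\epsilon-1$.

To bound $\mathbb Eb$ from above, write $h_f=(h_f-f)+f$. By symmetrization, the first part contributes at most
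$$2N\,\mathbb E\sup_f\|\hat C_f-\bar C_f\|_\infty\le2N(\Delta_{n,m}+\Delta_{n,\infty}).$$
The second part splits into $m$ Rademacher sums over the $n$ examples, so it contributes at most $2N\Delta_{n,\infty}$ by (2). Hence $6N\Delta_{n,m}\ge cN\epsilon-1$. Since $1/N\le L\Delta_{n,m}$ by (2), the lower bound follows.

### B.4 The Remaining Assertions

Take $m=1$ and $\epsilon>\epsilon_n$, with $T$, $\pi$ and $a_i$ as in Section B.2. By symmetrization, the expected uniform error of $\bar C_f(y,1)$ is at most
$$\frac2n\,\mathbb E\sup_f\Big|\sum_i\sigma_ia_if(X_i)\Big|.$$
Replacing $f$ by $\pi f$ changes the sum by at most $n\epsilon$. Since $|f-g|^2\le|f-g|$, inequalities (4) and (5) bound its expected maximum over $T$ by $\sqrt n+Ln\epsilon$.

The entry $\bar C_f(y,0)$ is the empirical frequency of label $y$ minus $\bar C_f(y,1)$, so its expected error is larger by at most $n^{-1/2}$. Thus $\Delta_{n,\infty}\le L(\epsilon_n+n^{-1/2})$. Together with (2) and the two bounds already proven, this gives $\Delta_{n,1}\asymp n^{-1/2}+\epsilon_n$. Applying this at sample size $nm$, and using (2) again, gives $\Delta_{n,m}\asymp\Delta_{n,\infty}+\Delta_{nm,1}$. ∎

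## C Rates in Terms of Fat-Shattering Dimension

Here we prove Corollary 8. Since $G$ is nonincreasing, for every $\epsilon>0$,
$$\min\{\epsilon,G(\epsilon)/\sqrt N\}\le\epsilon_N\le\max\{\epsilon,G(\epsilon)/\sqrt N\}.\tag{9}$$
By (3) and Sudakov minoration, $G(\gamma/4)\ge c\sqrt{\gamma\operatorname{fat}(\gamma)}$. This proves the lower bound.

For the upper bound, we first show that every finite $s$-separated set $T$, under any $Q$, satisfies
$$\log|T|\le8\Lambda(s/32).\tag{10}$$
We may assume $|T|\ge2$, so that $s<1$. Put $H=\log|T|$ and $k=\lceil2H/s\rceil\le4H/s$. Draw $k$ points from $Q$, each with an independent coin. Two given members of $T$ produce the same pattern with probability at most $e^{-ks}\le|T|^{-2}$. So all patterns are distinct with probability at least $1/2$, and
$$\bar\Pi_{\mathcal F}(k)\ge(|T|+1)/2\ge e^{H/2}.$$
Corollary 5(b) at scale $s/32$ gives $H/2\le H/4+2\Lambda(s/32)$, which is (10).

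Now let $T$ be $\epsilon$-separated, with $\epsilon<1$, and let $J$ be the least integer with $2^{-J}\le\epsilon$. Choose maximal $2^{-j}$-separated subsets $T_j\subseteq T$, so that $|T_0|=1$ and $T_J=T$. By (10), $\log|T_j|\le8\sum_{i=1}^{j+5}\operatorname{fat}(2^{-i})$. Gaussian chaining along these nets gives
$$w_Q(T)\le L\sum_{j=1}^J\sqrt{2^{-j}\log|T_j|}\le L\sum_{i=1}^{J+5}\sqrt{2^{-i}\operatorname{fat}(2^{-i})}\le L\int_{\epsilon/128}^1\sqrt{\frac{\operatorname{fat}(\gamma)}\gamma}\,d\gamma .$$
The middle step uses subadditivity of the square root and sums a geometric series in $j$. Since $G(\epsilon)=0$ for $\epsilon\ge1$, the upper bound follows from (9) after rescaling $\epsilon$.

If $\operatorname{fat}(\gamma)=\infty$ for some $\gamma>0$, then $\epsilon_N\ge c\gamma$ for all $N$. Otherwise the upper bound tends to zero. When $\operatorname{fat}(\gamma)\asymp\gamma^{-p}$, the integral converges at zero for $p<1$. For $p>1$, taking $\gamma=\epsilon=N^{-1/(p+1)}$ makes the two bounds match. Theorem 7 then gives the stated conclusions. ∎

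## D Regret of Empirical Maximization

Here we prove Proposition 11. Let $u=n^{-1/3}$ and $K=nu=u^{-2}$, and let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. Under $P_n$, with probability $u/8$ we draw the *signal* example $(e_0,1)$. Otherwise we draw a *noise* example, with $X$ uniform on $\{e_1,\dots,e_{n^3}\}$ and an independent fair label. The accuracy of $f_w$ is $1/2+uw_0/16$, so its regret is $u(1-w_0)/16$.

At feature $e_l$, the prediction is $1\{w_l>2Z-1\}$. Let $B$ count the noise examples classified correctly at $w=0$. Let $A(t)$ count those that are misclassified at $w=0$ and have $|2Z-1|<t$. Then $A(t)$ is binomial with mean $n(1-u/8)t/2$. With probability tending to 1, the noise features are distinct, there are at most $0.13K$ signal examples, and
$$0.49K\le A(u)\le0.51K,\qquad A(u/4)\le0.13K.$$

On this event, each example counted by $A(u)$ can be corrected by moving its own coordinate by at most $u$. The resulting vector has squared norm at most $0.51$, and classifies at least $B+0.49K$ examples correctly.

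Now suppose $w_0\ge1-1/256$. Then $\sum_{l\ge1}w_l^2\le1/128$, so at most $K/8$ of these coordinates have $|w_l|\ge u/4$. Correcting a noise example requires $|w_l|\ge|2Z-1|$. The number of correct predictions is therefore at most
$$B+A(u/4)+K/8+0.13K\le B+0.385K.$$
Such a $w$ is not a maximizer. Every maximizer thus has $w_0<1-1/256$, and hence regret greater than $u/4096$. ∎
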